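# Testing Many Hypotheses from Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

One of $K$ well-separated distributions can be identified from $O(\log K)$ samples, but many more are needed when each sample must first be reduced to one of $D$ messages. Pensia, Jog and Loh determined the worst-case cost for $K=2$. For larger $K$ and no interaction, their bounds leave a gap between $K$ and $K^2\log K$. We close this gap using spectral sparsification and a level-set bound that resembles the link between weighted loss discrepancy and loss variance found by Khani, Raghunathan and Liang. Let $\rho$ be the squared Hellinger separation, $\delta$ the total error, and $L\asymp\log(1/\rho)$. We prove three results:

1) Without interaction, the minimax sample complexity is $\Theta\big(\frac{\log(K/\delta)}{\rho}(1+\frac{KL}{D}+\frac{K\log L}{\log D})\big)$.
2) With sequential interaction, it is $\Theta\big(\frac{\log(K/\delta)}{\rho}(1+\frac{K}{\log(1+D/L)})\big)$.
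3) Under any constraint on the channels, including local privacy, $O(K\log(K/\delta)/\gamma)$ non-interactive samples suffice if each pair can be kept $\gamma$-separated by some allowed channel.

All constants are universal. Interaction therefore saves a factor of at most $O(\min\{K,\log\log(1/\rho)\})$ in the minimax rate, and this factor is attained.

## 1 Introduction

In decentralized detection, each of $n$ users holds one sample and sends a short message to a center, which must decide which of $K$ known distributions produced the samples [15]. For $K=2$, the worst-case number of users is known up to constants [11]. For larger $K$, the known protocols for Hellinger-separated hypotheses run binary tests one pair at a time. A knockout tournament needs $K-1$ tests but requires interaction. Without interaction, all $\binom K2$ pairs are tested, while the known lower bound is only linear in $K$ [11].

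This problem has a parallel in algorithmic fairness. For a loss $\ell$ and a group $g$, Khani, Raghunathan and Liang [9] consider the weighted loss discrepancy

$$\mathrm{WLD}(g)=\sqrt{\mathbb P(g)}\;\big|\mathbb E[\ell\mid g]-\mathbb E[\ell]\big|. \tag{1}$$

Using the level sets of a bounded loss, they show that $\max_g\mathrm{WLD}(g)^2$ is within a logarithmic factor of $\mathrm{Var}[\ell]$. A message is also a group, namely the set of samples that produce it. For a suitable loss, the Hellinger separation of two hypotheses is comparable to the loss variance, and the separation that survives transmission is comparable to the sum of $\mathrm{WLD}(g)^2$ over messages. With $K$ hypotheses, the same groups must serve $\binom K2$ losses, each defined on its own population.

We first show that a few pairs can stand in for all the others (Propositions 2 and 3). Level sets of their losses give a non-interactive protocol, which we prove optimal (Theorem 1). For one-bit messages, it reduces the number of users from $K^2L\log K/\rho$ to $KL\log K/\rho$.

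We then show that interaction lets many hypotheses share the level sets of a single loss (Proposition 5). This gives the optimal sequential rate (Theorem 2). Both lower bounds are built from losses whose variance is much larger than the squared discrepancy of any group.

**Setup.** Let $P_1,\dots,P_K$ be distributions on a finite set $\mathcal Y$, and let

$$h(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}=\tfrac12\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2 .$$

The family is *$\rho$-separated* if $h(P_i,P_j)\ge\rho$ for all $i\ne j$. The users hold independent samples from one unknown $P_i$. User $t$ passes its sample through a channel $T_t$ with at most $D$ outputs. We write $TP$ for the output law.

A protocol is *non-interactive* if the channels are fixed in advance, and *sequential* if $T_t$ may depend on earlier messages. As in [11], its *total error* is the sum of its error probabilities under the $K$ hypotheses. Let $n_{\rm non}$ and $n_{\rm seq}$ be the smallest numbers of users for which every $\rho$-separated family admits such a protocol with total error at most $\delta$. Our protocols are deterministic, and our lower bounds allow private and shared randomness.

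Throughout, $K,D\ge2$, $0<\rho\le1/64$, $0<\delta\le1/10$, and $L=\lceil\log_2(8/\rho)\rceil$. Logarithms without a base are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

## 2 Retained Separation

Our protocols choose channels by the following score.

**Definition 1 (Retained separation).** For a pair $e=\{i,j\}$, let $h_e(T)=h(TP_i,TP_j)$. For nonnegative weights $\lambda=(\lambda_e)$ on pairs, let

$$F_\lambda(T)=\sum_e\lambda_eh_e(T),\qquad|\lambda|=\sum_e\lambda_e .$$

We call $\lambda$ a *product weight* if $\lambda_{ij}=a_ia_j$ for some nonnegative vector $a$.

**Loss variance interpretation.** Give the pair $e=\{i,j\}$ the population $(P_i+P_j)/2$ and the loss $\ell=(P_i-P_j)/(P_i+P_j)$. This loss lies in $[-1,1]$ and has mean zero. If $Z$ is the message, the coarse loss variance of [9] is

$$V_e(T)=\mathrm{Var}\big[\mathbb E[\ell\mid Z]\big]=\sum_z\mathrm{WLD}(\{Z=z\})^2=\frac12\sum_z\frac{(TP_i(z)-TP_j(z))^2}{TP_i(z)+TP_j(z)} .$$

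Since $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$, we have

$$\tfrac12V_e(T)\le h_e(T)\le V_e(T). \tag{2}$$

**Graph interpretation.** The weights define a graph on the hypotheses, with Laplacian form $Q_\lambda(x)=\sum_{i<j}\lambda_{ij}(x_i-x_j)^2$. Then

$$F_\lambda(T)=\frac12\sum_zQ_\lambda\Big(\sqrt{TP_1(z)},\dots,\sqrt{TP_K(z)}\Big). \tag{3}$$

An inequality between two Laplacian forms thus holds between the retained separations, for every channel at once.

The next lemma turns retained separation into a test. Its two parts differ only in which weights must be handled.

**Lemma 1.** *Let $0<\gamma\le1$. Suppose that for every $\lambda$ some allowed channel satisfies $F_\lambda(T)\ge\gamma|\lambda|$. Then a non-interactive protocol with $\lceil\gamma^{-1}\log(K^2/\delta)\rceil$ users has total error at most $\delta$. If the assumption holds for product weights, the same conclusion holds for a sequential protocol.*

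## 3 Testing without Interaction

We begin with an obstruction. Without interaction, each of about $K/2$ pairs can consume order $\log L$ bits of a message.

**Proposition 1.** $\displaystyle n_{\rm non}\gtrsim\frac{\log(K/\delta)}{\rho}\cdot\frac{K\log L}{\log D}$.

The proof gives each pair a loss whose variance is spread evenly over about $L$ levels. A group has large discrepancy for a pair only if it identifies that pair's level, and the levels of different pairs are independent (Appendix B).

Our first positive result removes the quadratic dependence on $K$. It applies to any class of allowed channels with finite outputs.

**Proposition 2.** *Suppose each pair $e$ has an allowed channel $T_e$ with $h_e(T_e)\ge\gamma>0$. Then a non-interactive protocol using only these channels has total error at most $\delta$ with $\lceil\frac{K-1}{\gamma}\log(K^2/\delta)\rceil$ users.*

*Proof sketch.* Every weighted graph has an edge of effective resistance at most $(K-1)/|\lambda|$. By (3), the channel of that edge retains at least $\gamma|\lambda|/(K-1)$. ∎

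For example, suppose the hypotheses are $\alpha$-separated in total variation and the channels must be $\varepsilon$-locally private, with $\varepsilon\le1$. Randomized response on the set $\{P_i>P_j\}$ gives $\gamma\ge\frac12\alpha^2\tanh^2(\varepsilon/2)$. Hence $O(K\log(K/\delta)/(\alpha\varepsilon)^2)$ non-interactive users suffice.

To obtain the right dependence on $D$, we need to know how many groups one pair requires. The following lemma resembles the level-set argument of [9], but with several groups. Equivalent statements appear in [2, 11].

**Lemma 2.** *Let $e=\{i,j\}$ satisfy $h(P_i,P_j)\ge\rho$, and let $2\le d\le L$ be an integer. Some deterministic channel with at most $d$ outputs satisfies $h_e(T)\ge\frac{d}{32L}h(P_i,P_j)$.*

The next proposition extends this to all pairs.

**Proposition 3.** *Let $d=\min\{D,L\}$ and $s=\lfloor\log D/\log d\rfloor$. For every $\rho$-separated family and every $\lambda$, some deterministic channel with at most $D$ outputs satisfies*

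$$F_\lambda(T)\ge\kappa\,F_\lambda(\mathrm{id}),\qquad\kappa=\frac{d}{288L}\min\Big\{1,\frac{s}{4K}\Big\},$$

*where $\mathrm{id}$ is the identity channel.*

*Proof sketch.* Replace the graph by a spectral sparsifier with at most $4K$ edges. By (3), this changes the score of every channel by at most a constant factor. Take the $s$ edges that carry the most separation, and intersect the groups that Lemma 2 gives for them. ∎

**Theorem 1.**

$$n_{\rm non}\asymp\frac{\log(K/\delta)}{\rho}\left(1+\frac{KL}{D}+\frac{K\log L}{\log D}\right).$$

*Proof sketch.* Lemma 1 and Proposition 3 give the upper bound. Proposition 1 gives the last term of the lower bound. The other two terms are needed even with interaction (Proposition 4). Appendix A has the full proofs. ∎

By Lemma 1 and Theorem 1, the factor $\kappa$ in Proposition 3 is optimal up to a constant.

## 4 A Closer Look at Product Weights and the Value of Interaction

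### 4.1 Many Losses with Small Discrepancy

Some families are hard even for sequential protocols.

**Proposition 4.** $\displaystyle n_{\rm seq}\gtrsim\frac{\log(K/\delta)}{\rho}\Big(1+\frac{K}{\log(1+D/L)}\Big)$.

*Proof sketch.* We construct $K-1$ losses on one population. Each has variance of order $\rho$. Nevertheless, on any one group their squared discrepancies sum to $O(\rho/L)$, and over a partition into $D$ groups they sum to $O(\rho\log(1+D/L))$. The hypotheses are the population and its tilts by these losses. Appendix B has the calculation. ∎

At $D=2$, this also shows that Proposition 2 is optimal up to a constant, even among sequential protocols.

### 4.2 Sharing Level Sets

In Proposition 3, each selected pair has its own population and its own level sets, so $s$ pairs cost $L^s$ messages. For product weights, $Q_\lambda$ is a variance. All hypotheses can then be compared with one mixture, and the factor $L$ is paid once.

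**Proposition 5.** *Let $1\le s\le K-1$ be an integer. For every $\rho$-separated family and every product weight $\lambda$, some deterministic channel with at most $21^{s+1}L$ outputs satisfies $F_\lambda(T)\ge\frac{s\rho}{64(K-1)}|\lambda|$.*

*Proof sketch.* Keep the $s+1$ heaviest hypotheses. Define the loss of a sample as the distance between the square roots of its posterior and of the prior. Split each dyadic level set of this loss with a grid whose mesh is proportional to the level. ∎

**Theorem 2.**

$$n_{\rm seq}\asymp\frac{\log(K/\delta)}{\rho}\left(1+\frac{K}{\log(1+D/L)}\right).$$

**Corollary 1.** *If $D\le L$, then $n_{\rm non}\asymp n_{\rm seq}$. For every $D$, we have $n_{\rm non}/n_{\rm seq}\lesssim\min\{K,\log L\}$, and this order is attained at $D=L^2$.*

**Remark 1.** One may instead require error at most $\eta$ under each hypothesis. For $\eta\le1/(10K)$, both theorems hold with $\log(1/\eta)$ in place of $\log(K/\delta)$: use $\delta=\eta$ for the upper bounds and $\delta=K\eta$ for the lower bounds. For constant $\eta$ the upper bounds still hold, but we do not claim that they are tight.

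## 5 Comparison with Previous Bounds

In our notation, the bounds of [11, Section 5] that do not depend on $|\mathcal Y|$ are $O(K^2(1+L/D)\log K/\rho)$ without interaction and $O(K(1+L/D)\log K/\rho)$ with it. Their lower bound is linear in $K$ when the other parameters are fixed. The table compares the upper bounds with the exact rates, at $\delta=1/10$ and in units of $(\log K)/\rho$.

| Messages | Previous, non-interactive | $n_{\rm non}$ | Previous, sequential | $n_{\rm seq}$ |
|---|---|---|---|---|
| $D=2$ | $K^2L$ | $KL$ | $KL$ | $KL$ |
| $D=L$ | $K^2$ | $K$ | $K$ | $K$ |
| $D\ge L^2$ | $K^2$ | $1+K\log L/\log D$ | $K$ | $1+K/\log D$ |

## 6 Related work

**Discrepancy and quantization.** Weighted loss discrepancy, coarse loss variance and their comparison with loss variance are due to Khani et al. [9], who use them to audit and train predictors. Bhatt et al. [2] used a level-set argument to quantize mutual information, and Pensia et al. [11] developed one for other divergences. Both papers give binary examples in which the logarithm is necessary, and our hard families start from the same multiscale pattern. Proposition 5 uses the classical device of coding magnitude and direction separately [12].

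**Testing under local constraints.** Tsitsiklis [14] showed that $\binom K2$ distinct rules suffice for the optimal asymptotic error exponent. Choosing experiments to separate weighted alternatives goes back to Chernoff [4], and Lemma 1 is a greedy use of the standard Bhattacharyya union bound. Kazemi, Pensia and Jog [8] showed that sequential interaction does not reduce the sample complexity for two hypotheses. Corollary 1 shows that this fails for many hypotheses. Gopi et al. [6] gave a non-interactive private test with nearly linear dependence on $K$ under total variation separation. Total variation can be as small as order $\rho$, so such guarantees lose a polynomial factor in $1/\rho$ here.

**Sparsification and information bounds.** Proposition 2 uses Foster's identity for effective resistances [5]. The same trace identity underlies optimal design [10]. Proposition 3 uses the theorem of Batson, Spielman and Srivastava [1]. The family in Proposition 4 is a multiscale version of the hidden-coordinate problems in [3, 13], and its analysis uses a standard sub-Gaussian bound on conditional means, as in [7].

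## 7 Conclusion

We determined the minimax sample complexity of testing $K$ Hellinger-separated hypotheses from $D$-valued messages, with and without sequential interaction. Level sets decide how many messages one loss needs, and sparsification decides how many losses must be served. Interaction helps because it allows several hypotheses to share level sets. Two questions remain. What are the exact rates when each hypothesis may have constant error? Does the non-interactive rate survive when the true distribution is only close to one of the hypotheses?

## A Missing Proofs

Groups and messages of probability zero are omitted from all sums.

### Proof of Lemma 1

Let $\Pi_i(z^t)$ be the probability of the first $t$ messages under $P_i$. Define

$$\lambda_{ij}(z^t)=\sqrt{\Pi_i(z^t)\Pi_j(z^t)},\qquad\Phi_t=\sum_{z^t}|\lambda(z^t)|,\qquad\Phi_0=\binom K2 .$$

If channel $T_{z^t}$ is used after history $z^t$, summing over the next message gives

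$$\Phi_{t+1}=\Phi_t-\sum_{z^t}F_{\lambda(z^t)}(T_{z^t}).$$

Each $\lambda(z^t)$ is a product weight. A sequential protocol applies the assumption to it and obtains $\Phi_{t+1}\le(1-\gamma)\Phi_t$.

A non-interactive protocol applies the assumption to the single weight $\sum_{z^t}\lambda(z^t)$, whose entries are $\prod_{u\le t}(1-h_e(T_u))$. Since $F_\lambda$ is linear in $\lambda$, it obtains the same decrease.

The center outputs a hypothesis of maximum likelihood. If it errs under $P_i$, then $\Pi_j(z^n)\ge\Pi_i(z^n)$ for some $j\ne i$, and so $\Pi_i(z^n)\le\lambda_{ij}(z^n)$. The total error is therefore at most $2\Phi_n\le K^2e^{-\gamma n}\le\delta$. ∎

### Proof of Proposition 2

Fix $\lambda\ne0$. For $e=\{i,j\}$, let $v_e$ be the difference of the $i$th and $j$th coordinate vectors. Put $\Lambda=\sum_e\lambda_ev_ev_e^\top$ and $R_e=v_e^\top\Lambda^+v_e$, where $\Lambda^+$ is the pseudoinverse. Then

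$$\sum_e\lambda_eR_e=\mathrm{tr}(\Lambda^+\Lambda)=\mathrm{rank}\,\Lambda\le K-1 .$$

Hence some $e$ with $\lambda_e>0$ has $R_e\le(K-1)/|\lambda|$.

For this $e$, the vector $v_e$ lies in the range of $\Lambda$. Cauchy–Schwarz gives $(v_e^\top x)^2\le R_eQ_\lambda(x)$ for all $x$. By (3),

$$\gamma\le h_e(T_e)\le R_eF_\lambda(T_e)\le\frac{K-1}{|\lambda|}F_\lambda(T_e).$$

Now apply Lemma 1 with $\gamma/(K-1)$. ∎

### Proof of Lemma 2

Use the population and loss of Section 2. By (2), $V=\mathbb E[\ell^2]\ge h(P_i,P_j)\ge\rho$. Let $k_0=\lfloor(L-1)/2\rfloor$, so that $4^{-k_0}\le2^{2-L}\le V/2$. Consider the disjoint groups

$$g_{k,\pm}=\{2^{-k}<\pm\ell\le2^{1-k}\},\qquad1\le k\le k_0 .$$

There are at most $L-1$ of them.

On each group the loss has one sign and varies by a factor of at most two. Thus $\mathrm{WLD}(g)^2\ge\frac14\mathbb E[\ell^2\mathbf 1_g]$. Outside the groups, $\ell^2\le V/2$. It follows that $\sum_g\mathrm{WLD}(g)^2\ge V/8$.

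Give separate messages to the $d-1$ groups of largest discrepancy, or to all groups if there are fewer. Give one more message to all remaining samples. Then

$$V_e(T)\ge\frac{d-1}{L-1}\cdot\frac V8\ge\frac{dV}{16L},$$

and (2) completes the proof. ∎

### Proof of Proposition 3

We use [1, Theorem 1.1] with its degree parameter equal to 4. It states that for any nonnegative weights $\lambda$ on the pairs of $K$ vertices, there are nonnegative weights $\tilde\lambda$, supported on at most $4(K-1)$ pairs, with

$$Q_\lambda(x)\le Q_{\tilde\lambda}(x)\le9\,Q_\lambda(x)\qquad\text{for all }x\in\mathbb R^K .$$

By (3), $F_\lambda(T)\le F_{\tilde\lambda}(T)\le9F_\lambda(T)$ for every channel $T$.

Let $S$ consist of the $s$ pairs in the support of $\tilde\lambda$ with the largest values of $\tilde\lambda_eh_e(\mathrm{id})$, or the whole support if it is smaller. Then

$$\sum_{e\in S}\tilde\lambda_eh_e(\mathrm{id})\ge\min\Big\{1,\frac s{4K}\Big\}F_\lambda(\mathrm{id}).$$

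For $e\in S$, let $T_e$ be the channel of Lemma 2, and let $T(y)=(T_e(y))_{e\in S}$. This channel has at most $d^s\le D$ outputs. Data processing gives $h_e(T)\ge h_e(T_e)$ for $e\in S$. Therefore

$$F_\lambda(T)\ge\frac19\sum_{e\in S}\tilde\lambda_eh_e(T_e)\ge\frac{d}{288L}\sum_{e\in S}\tilde\lambda_eh_e(\mathrm{id})\ge\kappa F_\lambda(\mathrm{id}).\qquad∎$$

### Proof of Proposition 5

Let $\lambda_{ij}=a_ia_j$. We may assume that $\lambda\ne0$, $\sum_ia_i=1$ and $a_1\ge a_2\ge\dots\ge a_K$. Then $a_2>0$ and $|\lambda|\le1-a_1$.

*Step 1: reduction to $k=s+1$ hypotheses.* Let

$$\sigma=a_2+\dots+a_k\ge\frac{s}{K-1}(1-a_1)\ge\frac{s}{K-1}|\lambda| .$$

Define the probability vector $b=(a_2,a_2,a_3,\dots,a_k)/(\sigma+a_2)$ on the first $k$ hypotheses, and let $\lambda'_{ij}=b_ib_j$. Then $a_i\ge\sigma b_i$ and $\max_ib_i\le1/2$. In particular, $|\lambda'|=\frac12(1-\sum_ib_i^2)\ge\frac14$.

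Since $Q_\lambda(x)=\min_t\sum_ia_i(x_i-t)^2$, and likewise for $\lambda'$, we have $Q_\lambda\ge\sigma Q_{\lambda'}$. By (3), it suffices to find $T$ with $F_{\lambda'}(T)\ge\rho/64$.

*Step 2: a single loss.* Let $\bar P=\sum_ib_iP_i$. For a group $g$ with $\bar P(g)>0$, define unit vectors in $\mathbb R^k$ by

$$u(g)=\Big(\sqrt{b_iP_i(g)/\bar P(g)}\Big)_{i\le k},\qquad u_0=\big(\sqrt{b_i}\big)_{i\le k}.$$

If $T$ partitions $\mathcal Y$ into groups $g$, then (3) gives $F_{\lambda'}(T)=\frac12\sum_g\bar P(g)(1-\langle u(g),u_0\rangle^2)$. The inner products lie in $[0,1]$, so

$$\frac14\sum_g\bar P(g)\|u(g)-u_0\|^2\le F_{\lambda'}(T)\le\frac12\sum_g\bar P(g)\|u(g)-u_0\|^2. \tag{4}$$

Define $\ell(y)=\|u(\{y\})-u_0\|\le\sqrt2$. Since $F_{\lambda'}(\mathrm{id})\ge\rho/4$, inequality (4) gives $\mathbb E_{\bar P}[\ell^2]\ge\rho/2$.

*Step 3: the groups.* For each $\tau\in\{1,\frac12,\dots,2^{2-L}\}$, tile $\mathbb R^k$ with half-open axis-parallel cubes of side $\tau/(2\sqrt k)$. Split the level set $\{\tau<\ell\le2\tau\}$ according to the cube containing $u(\{y\})$. Put all other samples into one last group. On that group, $\ell^2\le\rho/4$ almost surely under $\bar P$.

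The cubes used at level $\tau$ have diameter $\tau/2$, so they lie in a ball of radius $5\tau/2$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(r\sqrt{2\pi e/k})^k$. Each level therefore uses at most $(5\sqrt{2\pi e})^k\le21^k$ cubes. In total there are at most $21^k(L-1)+1\le21^kL$ groups.

Let $g$ be a group at level $\tau$. Each $u_i(g)^2$ is a weighted average of $u_i(\{y\})^2$ over $y\in g$, so $u(g)$ lies in the same cube as these points. For $y\in g$, this gives

$$\|u(g)-u_0\|\ge\ell(y)-\tau/2\ge\ell(y)/2 .$$

By (4), $F_{\lambda'}(T)\ge\frac1{16}(\rho/2-\rho/4)=\rho/64$. ∎

### Proof of Theorem 1

Since $F_\lambda(\mathrm{id})\ge\rho|\lambda|$, Proposition 3 and Lemma 1 give $n_{\rm non}\lesssim\log(K/\delta)/(\kappa\rho)$. If $D\le L$, then $s=1$ and $1/\kappa\lesssim KL/D$. If $D>L$, then $s\ge\log D/(2\log L)$ and $1/\kappa\lesssim1+K\log L/\log D$. This proves the upper bound.

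For the lower bound, Proposition 4 and $\log(1+x)\le x$ give

$$n_{\rm non}\ge n_{\rm seq}\gtrsim\frac{\log(K/\delta)}\rho\Big(1+\frac{KL}D\Big).$$

Proposition 1 supplies the remaining term. ∎

### Proof of Theorem 2

The lower bound is Proposition 4.

If $D\ge21^2L$, take $s=\min\{K-1,\lfloor\log_{21}(D/L)\rfloor-1\}$. Then $21^{s+1}L\le D$ and $s\gtrsim\min\{K,\log(1+D/L)\}$. Proposition 5 and Lemma 1 give the upper bound.

If $D<21^2L$, Proposition 3 gives $\kappa\gtrsim D/(KL)\ge\log(1+D/L)/K$. The non-interactive protocol then attains the bound. ∎

### Proof of Corollary 1

Let $A$ and $B$ be the parenthesized factors in Theorems 1 and 2. If $D\le L$, then $\log L/\log D\lesssim L/D$, and both factors have order $KL/D$.

If $D>L$, then $L/D\le\log L/\log D\le1$. Hence $A\le1+2K\log L/\log D$, while $B\ge1+K/\log D$. It follows that $A/B\le\min\{3K,2\log L\}$.

At $D=L^2$, we have $A\ge K/2$ and $B\le1+K/\log L$. Thus $A/B\ge\frac14\min\{K,\log L\}$. ∎

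## B Lower bounds

Besides the chain rule and convexity of $\mathrm{KL}$, we use three standard inequalities [16, Chapter 2]. For any event $E$,

$$\mathrm{KL}(P\|Q)\le\sum\frac{(P-Q)^2}{Q},\qquad\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q),\qquad P(E^c)+Q(E)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)} .$$

The last two are the Pinsker and Bretagnolle–Huber inequalities. Data processing also gives

$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{5}$$

Channels may be randomized. The transcript consists of the messages and all randomness available to the center.

### Proof of Proposition 1

*Step 1: the family.* Let $J\ge1$ be the largest integer with $16J4^J\le1/\rho$. Then $1/\rho<128J4^J$, which implies $L\le13J$ and $\log L\le4\log(2J)$.

Let $\mu_1$ be the law of $(j,\xi)$, where $\xi$ is a uniform sign independent of $j$, and

$$\mathbb P(j=0)=\tfrac12,\qquad\mathbb P(j=k)=\tfrac1{2J}\quad(1\le k\le J).$$

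Define two functions of $(j,\xi)$ by

$$(w,v)=\begin{cases}(J4^J,\;0)&j=0,\\(4^j,\;2^j\xi)&j\ge1.\end{cases}$$

Then $|v|\le w/2$ and $\mathbb E_{\mu_1}v=0$. The mean $W=\mathbb E_{\mu_1}w$ lies in $[J4^J/2,\,J4^J]$, so $16\rho\le1/W\le256\rho$.

Let $m=\lfloor K/2\rfloor$ and $\mu=\mu_1^{\otimes m}$. For $1\le r\le m$, define

$$P_{r,\pm}(y)=\mu(y)\,\frac{w(y_r)\pm v(y_r)}W .$$

If $K$ is odd, add $\mu$ as the last hypothesis.

The pair $P_{r,\pm}$ has loss variance $\mathbb E_{\mu_1}[v^2/w]/W=1/(2W)$. By (2), $h(P_{r,+},P_{r,-})\ge4\rho$. Flipping the sign in coordinate $r$ exchanges these two hypotheses and fixes every other hypothesis $P$. So $P$ is equally far from both, and the triangle inequality for $\sqrt h$ gives $h(P,P_{r,\pm})\ge\rho$. The family is $\rho$-separated.

*Step 2: discrepancy requires information.* We claim that every law $q$ of $(j,\xi)$, with $\Delta=\mathrm{KL}(q\|\mu_1)$, satisfies

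$$\frac{(\mathbb E_qv)^2}{\mathbb E_qw}\le\frac{28\,\Delta}{\log(2J)}. \tag{6}$$

Write $q_k=q(j=k)$.

Suppose first that $q_0\ge1/4$. Then $\mathbb E_qw\ge J4^J/4$, and Pinsker's inequality gives $|\mathbb E_qv|\le2^J\sqrt{2\Delta}$. The ratio is at most $8\Delta/J\le8\Delta/\log(2J)$.

Suppose instead that $q_0<1/4$. Pinsker's inequality gives $\Delta\ge1/8$. Let $q_*=\max_{k\ge1}q_k$. Then

$$(\mathbb E_qv)^2\le\Big(\sum_{k\ge1}q_k2^k\Big)^2\le2\sum_{k\ge1}q_k2^k\sum_{1\le k'\le k}q_{k'}2^{k'}\le4q_*\sum_{k\ge1}q_k4^k\le4q_*\,\mathbb E_qw .$$

By (5), $q_*\log(2J)\le\Delta+\log2\le7\Delta$. This proves (6).

*Step 3: one user.* Fix a channel $T$ with at most $D$ outputs. Let $Z$ be its output on $Y\sim\mu$, and let $q^{r,z}$ be the law of $Y_r$ given $Z=z$. Then

$$TP_{r,\pm}(z)=\mathbb P(Z=z)\,\frac{\mathbb E_{q^{r,z}}[w\pm v]}W .$$

Using $w-v\ge w/2$ and then (6),

$$\mathrm{KL}(TP_{r,+}\|TP_{r,-})\le\frac8W\sum_z\mathbb P(Z=z)\frac{(\mathbb E_{q^{r,z}}v)^2}{\mathbb E_{q^{r,z}}w}\le\frac{224\,I(Y_r;Z)}{W\log(2J)} .$$

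The middle expression is eight times the coarse loss variance of the pair. The coordinates of $Y$ are independent, so $\sum_rI(Y_r;Z)\le I(Y;Z)\le\log D$. Hence

$$\sum_r\mathrm{KL}(TP_{r,+}\|TP_{r,-})\lesssim\rho\,\frac{\log D}{\log L}. \tag{7}$$

*Step 4: all users.* Let $B_r$ be the KL divergence between the transcript laws under $P_{r,+}$ and $P_{r,-}$. Given the shared randomness, the channels are fixed and the messages are independent. So (7) gives $\sum_rB_r\lesssim n\rho\log D/\log L$.

Apply the Bretagnolle–Huber inequality to each of the $m$ disjoint pairs, and then Jensen's inequality:

$$\delta\ge\frac12\sum_re^{-B_r}\ge\frac m2\exp\Big(-\frac1m\sum_rB_r\Big).$$

Since $m\ge K/3$ and $K/\delta\ge20$, we get $\sum_rB_r\ge m\log\frac m{2\delta}\ge\frac K9\log\frac K\delta$. Comparing the two bounds on $\sum_rB_r$ proves the proposition. ∎

### Proof of Proposition 4

*Step 1: the family.* For an integer $J\ge1$, put $a=3/(4^{J+1}-4)$. Under $P_0$, draw $j\in\{1,\dots,J\}$ with probability $a4^j$, and draw an independent uniform $\xi\in\{\pm1\}^{K-1}$. Define

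$$\ell=2^{-j}\xi,\qquad P_i=(1+\ell_i)P_0\quad(1\le i\le K-1).$$

All expectations below are under $P_0$. The losses $\ell_i$ are centered, uncorrelated and bounded by $1/2$ in absolute value. Each has variance $b_J=aJ$. With $\ell_0=0$, distinct hypotheses satisfy

$$h(P_i,P_{i'})=\frac12\,\mathbb E\frac{(\ell_i-\ell_{i'})^2}{(\sqrt{1+\ell_i}+\sqrt{1+\ell_{i'}})^2}\ge\frac{b_J}{12}.$$

Choose the largest $J$ with $b_J\ge12\rho$. It exists because $b_1=1/4$ and $b_J\to0$. Since $b_{J+1}\ge b_J/5$, we have $b_J<60\rho$. Since $4^{-J-1}\le b_{J+1}<12\rho$, we have $L\le11J$.

*Step 2: one group.* Fix a channel with output $Z$, a message $z$, and a number $N\ge1$. Put $\nu_j=P_0(Z=z\mid j)$ and $S=\sum_j4^j\nu_j$, so that $P_0(Z=z)=aS$. We claim that

$$P_0(Z=z)\,\big\|\mathbb E[\ell\mid Z=z]\big\|^2\le4a\Big(\log N\sum_j\nu_j+\frac{36}N\Big). \tag{8}$$

The left side is the sum of the squared discrepancies of the $K-1$ losses on this group.

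For $\nu_j>0$, let $\theta=\mathbb E[\xi\mid Z=z,j]$. Jensen's inequality and $\cosh t\le e^{t^2/2}$ give

$$e^{\|\theta\|^2}\le\mathbb E\big[e^{\langle\theta,\xi\rangle}\mid Z=z,j\big]\le e^{\|\theta\|^2/2}/\nu_j .$$

Thus $\|\theta\|^2\le2\log(1/\nu_j)$. By the triangle inequality, the left side of (8) is at most $2aM^2/S$, where

$$M=\sum_j2^j\nu_j\sqrt{\log(1/\nu_j)} .$$

Since $\log(1/u)\le u^{-1/2}$ for $0<u\le1$, every $\nu\in(0,1]$ satisfies

$$\nu\sqrt{\log(1/\nu)}\le\nu\sqrt{\log N}+\frac{\min\{1,N\nu\}^{3/4}}N .$$

For the first term, Cauchy–Schwarz gives $\sum_j2^j\nu_j\le(S\sum_j\nu_j)^{1/2}$. For the second, let $R=\sqrt{NS}$, so that $N\nu_j\le R^24^{-j}$. Summing two geometric series,

$$\sum_j2^j\min\{1,N\nu_j\}^{3/4}\le\sum_{2^j\le R}2^j+\sum_{2^j>R}R^{3/2}2^{-j/2}\le6R .$$

Therefore $M^2\le2S(\log N\sum_j\nu_j+36/N)$, which proves (8).

*Step 3: one user.* Take $N=1+D/J$, so that $D/N\le J\log N$. Sum (8) over the messages. For each $j$, the values $\nu_j$ sum to one, so

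$$\sum_i\mathrm{Var}\big[\mathbb E[\ell_i\mid Z]\big]\le4a\Big(J\log N+\frac{36D}N\Big)\le148\,b_J\log(1+D/J).$$

The same sum is at most $(K-1)b_J$ by Jensen's inequality. Also, $TP_i(z)=TP_0(z)(1+\mathbb E[\ell_i\mid Z=z])\ge TP_0(z)/2$. Hence

$$\sum_i\mathrm{KL}(TP_0\|TP_i)\le2\sum_i\mathrm{Var}\big[\mathbb E[\ell_i\mid Z]\big]\lesssim\rho\min\{K,\log(1+D/L)\}. \tag{9}$$

*Step 4: all users.* Let $\Pi_i$ be the transcript law under $P_i$. The chain rule gives

$$\mathrm{KL}(\Pi_0\|\Pi_i)=\sum_t\mathbb E_{\Pi_0}\,\mathrm{KL}(T_tP_0\|T_tP_i).$$

The expectation is under the same law for every $i$, so (9) can be applied at each history. This yields

$$\sum_i\mathrm{KL}(\Pi_0\|\Pi_i)\lesssim n\rho\min\{K,\log(1+D/L)\}.$$

Let $\bar\Pi$ be the average of $\Pi_1,\dots,\Pi_{K-1}$, and let $E$ be the event that the center outputs $P_0$. The error requirement gives $\Pi_0(E)\ge0.9$ and $\bar\Pi(E)\le\delta/(K-1)$. By convexity, (5) and $K/\delta\ge20$,

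$$\frac1{K-1}\sum_i\mathrm{KL}(\Pi_0\|\Pi_i)\ge\mathrm{KL}(\Pi_0\|\bar\Pi)\ge0.9\log\frac{K-1}\delta-\log2\ge\frac13\log\frac K\delta .$$

Combining the last two displays gives

$$n\gtrsim\frac{\log(K/\delta)}\rho\max\Big\{1,\frac K{\log(1+D/L)}\Big\}.\qquad∎$$
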